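# The Ridge penalty as an implicit scheme: sharp prediction bounds for Elastic-Net estimators of diffusion processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Gregorio, Frisardi, Iafrate and Iacus forecast a diffusion by one Euler step along an Elastic-Net estimate of its drift. We ask what the Ridge term does to this forecast at a fixed horizon. For reversible diffusions, we show that it turns the explicit Euler step into an implicit one.

For symmetric Ornstein–Uhlenbeck processes we then compute the worst-case ratio between the limiting prediction risk and the Bayes risk. It is infinite for consistent estimators. It equals 2 for the best support-preserving estimator and for the best-tuned adaptive LASSO. It equals about 1.0196 for the best-tuned adaptive Elastic-Net, and this value is attained by a Ridge level that depends only on the horizon.

We also prove a finite-sample version whose constants involve neither the dimension nor the mixing time. Integrating along the Ridge path removes the last two percent and gives an excess risk of optimal order.

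## 1. Introduction

Penalized quasi-likelihood is a standard tool for estimating the drift of an ergodic diffusion
$$\mathrm dX_t=b(X_t)\,\mathrm dt+\mathrm dW_t .\tag{1}$$
Oracle properties of the adaptive LASSO are proved in [6, 12], and non-asymptotic bounds for high-dimensional drifts in [3, 4, 7, 13]. In these works the target is $b$ itself, and the bias due to the penalty is a cost.

The Elastic-Net [19] was extended to diffusions in [5]. There, an estimate $\hat b$ based on observations up to time $T$ is used in the predictor
$$\hat X_{T+h}=X_T+h\,\hat b(X_T).\tag{2}$$
In the simulations of [5], the Elastic-Net predicts better than the LASSO, and the gap widens with $h$. The theory in [5] does not separate the two methods. Its oracle theorem keeps the Ridge term small enough for consistency, and its prediction bound absorbs the error of the Euler step into model-dependent constants.

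We ask how close (2) can come to the conditional expectation at a fixed horizon, and which penalty gets it there. The answer starts from an identity. If $b(x)=-Ax$ with $A$ symmetric, the invariant covariance is $\Sigma=(2A)^{-1}$. Hence the Ridge estimator at level $\lambda$ converges to
$$A\Sigma(\Sigma+\lambda I)^{-1}=A(I+2\lambda A)^{-1}.$$
For $\lambda=h/2$, the explicit step (2) along this biased drift is $(I+hA)^{-1}X_T$. This is the *implicit* Euler step along the true drift. The low-variance directions that Ridge shrinks are exactly the fast directions in which an explicit step overshoots.

Our main result gives the exact worst-case ratio of the limiting prediction risk to the Bayes risk, over all dimensions and all symmetric positive definite $A$.

| Drift used in (2) | Worst-case ratio |
|---|---|
| any consistent estimator | $\infty$ |
| zero (the no-change forecast) | $2$ |
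| best matrix that keeps the zeros of $A$ | $2$ |
| best-tuned adaptive LASSO | $2$ |
| best-tuned adaptive Elastic-Net | $\approx1.0196$ |
| Ridge with $\lambda\approx0.4386\,h$ | $\approx1.0196$ |

Thus each half of the oracle property, consistency and correct selection, rules out a uniformly near-optimal forecast of the form (2). We extend the Ridge guarantee to nonlinear gradient drifts, to linear drifts with bounded irreversibility, and to finite samples.

Several related ideas are known. Ridge regression is compared with gradient flow in [2], where the flow is that of the optimization problem rather than of the observed process. The resolvent of a diffusion generator is learned through its Dirichlet form in [9], with a view to spectral estimation. Derivative penalties for the drift appear in [15]. Choosing an implicit one-step scheme by uniform approximation of $e^{-z}$ goes back to Liniger [10]. Single-step and multi-step linear predictors in discrete time are compared in [18]. Least squares bounds without mixing are proved in [17]; they involve the ambient dimension and logarithmic factors, which our bound avoids. To our knowledge, the effect of the penalty on the stability of (2) has not been studied, and the constants above are new.

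Section 2 defines the estimator and the risk. Section 3 identifies the effect of the Ridge term, and Section 4 gives the worst-case ratios. Section 5 contains the non-asymptotic bounds. The proofs are in Section 6.

## 2. Definition of the Elastic-Net predictor

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $x^{\otimes2}=xx^\top$. Except in Theorem 2, $X$ is the stationary solution of
$$\mathrm dX_t=-AX_t\,\mathrm dt+\mathrm dW_t$$
in $\mathbb R^d$, where the eigenvalues of $A$ have positive real parts. Its covariance $\Sigma$ solves $A\Sigma+\Sigma A^\top=I$. A known constant diffusion matrix reduces to this case by a linear change of coordinates, and penalties and losses then refer to the new coordinates.

Let $\mathcal S$ be the set of symmetric positive definite matrices of all dimensions. The process is reversible if and only if $A\in\mathcal S$.

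We observe $x_i=X_{i\Delta}$ for $0\le i\le n$, and set $T=n\Delta$. Limits are taken as $\Delta\to0$ and $T\to\infty$. Put
$$S=\frac1n\sum_{i=1}^n x_{i-1}^{\otimes2},\qquad D=-\frac1T\sum_{i=1}^n(x_i-x_{i-1})x_{i-1}^\top .$$
The quasi-likelihood estimator is $\tilde A=DS^{-1}$. The quasi-log-likelihood is quadratic, so the least squares approximation used in [5] is exact. The adaptive Elastic-Net estimator $\hat A$ therefore minimizes
$$\operatorname{tr}(BSB^\top)-2\operatorname{tr}(BD^\top)+\lambda_1\sum_{j,k}\frac{|B_{jk}|}{|\tilde A_{jk}|^{\delta}}+\lambda_2\|B\|_F^2 \tag{3}$$
over all $d\times d$ matrices $B$, where $\lambda_1,\lambda_2,\delta\ge0$. The tuning constants of [5] are $T\lambda_1$ and $T\lambda_2$. For $\lambda_1=0$ and $\lambda_2=\lambda$ we get the Ridge estimator
$$\hat A(\lambda)=D(S+\lambda I)^{-1}.$$

We have $S\to\Sigma$ and $D\to A\Sigma$ in probability. By strict convexity, $\hat A$ converges in probability to the minimizer $B(\lambda_1,\lambda_2,\delta)$ of (3) with $(S,D,\tilde A)$ replaced by $(\Sigma,A\Sigma,A)$. When $\lambda_1>0$, an infinite weight forces the corresponding entry to vanish.

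The best forecast of $X_{T+h}$ is $e^{-hA}X_T$. Its risk, the Bayes risk, is
$$R=R(A)=\int_0^h\|e^{-sA}\|_F^2\,\mathrm ds .$$
If an estimator converges in probability to a deterministic matrix $B$, the error of (2) converges in law to $X_h-(I-hB)X_0$. We define the *limiting risk ratio*
$$\rho(B;A)=\frac{\mathbb E|X_h-(I-hB)X_0|^2}{R}=1+\frac{\|(I-hB-e^{-hA})\Sigma^{1/2}\|_F^2}{R}.\tag{4}$$

## 3. Theoretical properties of the Ridge term

The $\vartheta$-method for differential equations replaces $e^{-z}$ by
$$r_\vartheta(z)=1-\frac{z}{1+\vartheta z}.$$
The values $\vartheta=0,\frac12,1$ give the explicit Euler, Crank–Nicolson and implicit Euler schemes. With $u=1/\vartheta$, the error relevant to prediction is
$$f(u,z)=\frac{1-\frac{uz}{u+z}-e^{-z}}{\sqrt{1-e^{-2z}}},\qquad u\ge0,\ z>0 .$$

**Lemma 1.** *There is a unique $\varepsilon_*\in(0,1]$ such that $\sup_z f(1+\varepsilon_*,z)=\varepsilon_*$. The supremum is attained at some $z_*\in(0,\infty)$. With $\vartheta_*=1/(1+\varepsilon_*)$,*
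$$|r_{\vartheta_*}(z)-e^{-z}|^2\le\varepsilon_*^2(1-e^{-2z}),\qquad z\ge0.\tag{5}$$

We set $\lambda_*=\vartheta_*h/2$. Numerically,
$$\varepsilon_*\approx0.1399,\qquad \varepsilon_*^2\approx0.0196,\qquad z_*\approx2.02,\qquad\lambda_*\approx0.4386\,h .$$
These decimal values are not used in the proofs.

The identity in the Introduction does not depend on linearity. Consider (1) under the following assumption.

**A1.** The drift $b=-\nabla U$ is Lipschitz, $\mu\propto e^{-2U}\mathrm dx$ is a probability measure with finite second moment, and $X_0\sim\mu$.

The generator $\mathcal L$ is then self-adjoint in $L^2(\mu)$, with Dirichlet form $\frac12\int\nabla f\cdot\nabla g\,\mathrm d\mu$ on $H^1(\mu)$. Let $V\subset C^1\cap H^1(\mu)$ be a finite-dimensional space. Let $\hat b$ minimize, over $v\in V^d$,
$$\frac1n\sum_{i=1}^n\Big\{|v(x_{i-1})|^2-\frac2\Delta\,v(x_{i-1})\cdot(x_i-x_{i-1})+\lambda\|\nabla v(x_{i-1})\|_F^2\Big\}.$$
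For $v(x)=-Bx$ this is the Ridge criterion. Write $\|v\|_\lambda^2=\int(|v|^2+\lambda\|\nabla v\|_F^2)\,\mathrm d\mu$.

**Theorem 2 (Ridge as an implicit scheme).** *Assume A1, and let $b_\lambda=(I-2\lambda\mathcal L)^{-1}b$ with $\lambda>0$. Then $\hat b$ converges in probability to the $\|\cdot\|_\lambda$-orthogonal projection $b_V$ of $b_\lambda$ on $V^d$. Moreover,*
$$\mathrm{id}+h\,b_\lambda=r_{2\lambda/h}(-h\mathcal L)\,\mathrm{id}.$$
*For $\lambda=\lambda_*$, and with $R=\mathbb E|X_h-\mathbb E[X_h|X_0]|^2$,*
$$\mathbb E|X_h-X_0-h\,b_V(X_0)|^2\le R+\Big(\varepsilon_*\sqrt R+h\min_{v\in V^d}\|v-b_\lambda\|_\lambda\Big)^2 .$$

**Remark 1.** As $V$ increases to a dense subspace of $H^1(\mu)$, the bound tends to $(1+\varepsilon_*^2)R$. One evaluation of the fitted drift then predicts within 2% of the Bayes risk, whatever the potential, the dimension and the horizon.

For a general linear drift, the antisymmetric matrix $\Omega=2A\Sigma-I$ measures irreversibility. It vanishes exactly when $A\in\mathcal S$. Let $B_*=A\Sigma(\Sigma+\lambda_*I)^{-1}$ be the limit of $\hat A(\lambda_*)$.

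**Theorem 3 (Irreversible drifts).** *For every $\kappa_0>0$ there is a constant $C(\kappa_0)$ such that, for all $d$, all $h$ and all $A$ with $\|\Omega\|\le\kappa_0$,*
$$\rho(B_*;A)\le1+\big(\varepsilon_*+C(\kappa_0)\|\Omega\|\big)^2 .$$

**Remark 2.** Take the stochastic regression model of [5, Section 6.2], with coefficient vector $\alpha$, a response with speed $a$ and unit noise, and regressors with unit speed and noise covariance $\Lambda$. After centering and whitening, the Lyapunov equation gives $\|\Omega\|=(\alpha^\top\Lambda\alpha)^{1/2}/(a+1)$. This is at most $1/6$ in all the designs with $d>2$ used there.

Some bound on $\Omega$ is necessary. For $h=1$ and $A=\begin{pmatrix}\eta&-\pi\\ \pi&\eta\end{pmatrix}$, every Ridge limit is $cA$ with $c\in[0,1]$. The ratio (4) then diverges as $\eta\to0$, uniformly in $c$.

## 4. Worst-case prediction error

In the next theorem the infima are taken separately for each $A$, so the tuning may use the true model.

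**Theorem 4 (Exact worst-case ratios).** *Fix $h>0$.*

*(i) (Consistent estimators)* $\displaystyle\ \sup_{A\in\mathcal S}\rho(A;A)=\infty$.

*(ii) (Support-preserving estimators)*
$$\sup_{A\in\mathcal S}\ \inf\{\rho(B;A):\ B_{jk}=0\text{ whenever }A_{jk}=0\}=\sup_{A\in\mathcal S}\rho(0;A)=2 .$$

*(iii) (Adaptive LASSO)*
$$\sup_{A\in\mathcal S}\ \inf_{\lambda_1,\delta\ge0}\rho(B(\lambda_1,0,\delta);A)=2.$$

*(iv) (Adaptive Elastic-Net)*
$$\sup_{A\in\mathcal S}\ \inf_{\lambda_1,\lambda_2,\delta\ge0}\rho(B(\lambda_1,\lambda_2,\delta);A)=\sup_{A\in\mathcal S}\rho(B_*;A)=1+\varepsilon_*^2 .$$

**Remark 3.** In the scale of [5], the optimal Ridge constant is $T\lambda_*\approx0.4386\,hT$, while the oracle theory there requires it to be $O(\sqrt T)$. Selection and prediction therefore call for different fits.

The effect is visible at moderate stiffness. For $d=1$ and $hA=2$, the ratio is about $2.31$ for the true drift, $1.76$ for the zero drift and $1.02$ for $B_*$. This suggests a mechanism for the gap observed in [5]. We do not claim to reproduce those experiments, which use a restricted parametrization and data-driven tuning.

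**Remark 4.** Theorem 4 concerns the predictor (2). For fixed $d$, the forecast $e^{-h\tilde A}X_T$ has limiting ratio one. Part (ii) says that a deterministic limit with the correct zeros cannot achieve this through a single Euler step.

## 5. Non-asymptotic bounds

Here the estimator and the starting point $X_T$ come from the same trajectory. By the Markov property, any forecast $\hat X$ based on the path up to time $T$ satisfies
$$\mathbb E|X_{T+h}-\hat X|^2=R+\mathcal E(\hat X),\qquad \mathcal E(\hat X):=\mathbb E|\hat X-e^{-hA}X_T|^2 .$$
Put $\bar R=\max(R,h)$.

**A2.** $A\in\mathcal S$, $\ \Delta\le h$, $\ \Delta\|A\|\le1$ and $T\ge\bar R$.

**Theorem 5 (Non-asymptotic prediction bound).** *There is an absolute constant $C$ such that, under A2, the predictor $\hat X=X_T-h\hat A(\lambda_*)X_T$ satisfies*
$$\sqrt{\mathcal E(\hat X)}\le(\varepsilon_*+\Delta\|A\|)\sqrt R+C\frac{\bar R}{\sqrt T}.$$

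**Remark 5.** When $R\ge h$, the two percent guarantee takes effect as soon as $\Delta\|A\|\ll1$ and $T\gg R$. The required observation time is thus the Bayes risk itself. No lower bound on the spectrum of $A$ is assumed, so the mixing time may exceed $T$. The condition $n\Delta^2\to0$ is not needed.

Since $R\le dh$, the last term is at most $Ch\sqrt{\mathsf p/T}$, where $\mathsf p=d^2$ is the number of parameters. This is the order suggested heuristically in [5, Section 5]. It can be much smaller. If $A$ has eigenvalues $j^2$, $1\le j\le d$, and $h\le1$, then $\bar R\le C\sqrt h$ for every $d$.

The Ridge path estimates a resolvent, so Laplace inversion recovers the semigroup. For $\phi\in(\pi/2,\pi)$, let $\gamma_\phi$ be the boundary of $\{|w|>1,\ |\arg w|<\phi\}$, oriented upwards. Define
$$\check X=X_T-\frac{h}{2\pi \mathrm i}\int_{\gamma_{3\pi/4}}\frac{e^w}{w^2}\,\hat A\Big(\frac h{2w}\Big)X_T\,\mathrm dw=X_T-2D\big(I-e^{-hS^{-1}/2}\big)X_T .\tag{6}$$
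The exponential is set to zero on the kernel of $S$.

**Theorem 6 (Integrated Ridge path).** *There are absolute constants $C,c>0$ with the following properties.*

*(i) Under A2,*
$$\sqrt{\mathcal E(\check X)}\le\Delta\|A\|\sqrt R+C\frac{\bar R}{\sqrt T}.$$

*(ii) Let $T\ge dh$. For every forecast $\hat X$ based on $(X_t)_{t\le T}$ there is a symmetric $d\times d$ matrix $A$, with spectrum in $[1/h,2/h]$, such that $\mathcal E(\hat X)\ge c\bar R^2/T$.*

Theorems 5 and 6 are proved for symmetric linear drifts only. Finite-sample versions of Theorems 2 and 3 remain open.

## 6. Proofs

The process $h^{-1/2}X_{ht}$ has drift matrix $hA$. This rescaling divides $T,\Delta,R$ and the Ridge level by $h$. It preserves $\rho$ and maps the Elastic-Net path onto the rescaled path. We therefore take $h=1$ in the linear model unless stated otherwise.

For $A\in\mathcal S$ with eigenvalues $a_j$, we have $R=\sum_j(1-e^{-2a_j})/(2a_j)$. Hence
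$$\tfrac12\operatorname{tr}(I+A)^{-1}\le R\le\operatorname{tr}(I+A)^{-1}.\tag{7}$$

### Proof of Lemma 1

For $u\ge1$,
$$\frac z{u+z}\le\frac z{1+z}\le1-e^{-z}\le\sqrt{1-e^{-2z}} .\tag{8}$$
It follows that $-1\le\partial_uf<0$ and $1-u\le f\le1$. So $u\mapsto\sup_zf(u,z)$ is continuous and nonincreasing on $[1,2]$, positive at $1$ and at most $1$. It meets $u-1$ exactly once, at $u_*=1+\varepsilon_*$.

The limits of $f(u_*,\cdot)$ at $0$ and $\infty$ are $0$ and $-\varepsilon_*$, so the supremum is attained. Finally $f(u_*,\cdot)\ge1-u_*=-\varepsilon_*$, which gives (5). ∎

### Proof of Theorem 2

Let $g\in L^1(\mu)$. The $L^1$ distance between $n^{-1}\sum g(x_{i-1})$ and $T^{-1}\int_0^Tg(X_t)\,\mathrm dt$ is at most $\sup_{s\le\Delta}\mathbb E|g(X_s)-g(X_0)|$, which tends to zero. By ergodicity, both averages converge to $\int g\,\mathrm d\mu$.

For $v\in V^d$, the difference
$$\frac1T\sum v(x_{i-1})\cdot(x_i-x_{i-1})-\frac1n\sum(v\cdot b)(x_{i-1})$$
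is the sum of a martingale term with variance $O(1/T)$ and a remainder. The remainder has $L^1$ norm at most $\|v\|_{L^2(\mu)}\sup_{s\le\Delta}\|b(X_s)-b(X_0)\|_{L^2}$, which tends to zero.

So the coefficients of the quadratic criterion converge to those of $\|v\|_\lambda^2-2\int v\cdot b\,\mathrm d\mu$. Since $b=(I-2\lambda\mathcal L)b_\lambda$, this limit equals $\|v-b_\lambda\|_\lambda^2-\|b_\lambda\|_\lambda^2$. The first claim follows.

By Dynkin's formula, the coordinates of $\mathrm{id}$ belong to the domain of $\mathcal L$, and $\mathcal L\,\mathrm{id}=b$. This gives the second claim.

Let $\nu$ be the sum of the spectral measures of these coordinates for $-h\mathcal L$. The conditional mean is $e^{h\mathcal L}\mathrm{id}$, and $R=\int(1-e^{-2z})\,\nu(\mathrm dz)$. By (5),
$$\|\mathrm{id}+hb_{\lambda_*}-e^{h\mathcal L}\mathrm{id}\|_{L^2(\mu)}^2=\int|r_{\vartheta_*}(z)-e^{-z}|^2\,\nu(\mathrm dz)\le\varepsilon_*^2R .$$
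The triangle inequality completes the proof. ∎

### Proof of Theorem 3

Constants in this proof depend only on $\kappa_0$. Put $\kappa=\|\Omega\|$, $H=(2\Sigma)^{-1}\in\mathcal S$ and $Y=(I+\Omega)^{-1}$, so that $A=(I+\Omega)H$. Fix $\phi\in(\pi/2,\pi-\arctan\kappa_0)$.

For a complex vector $u\neq0$ and $v=Yu$, the number $u^*Yu=v^*(I-\Omega)v$ has argument at most $\arctan\kappa_0$ in absolute value. Its modulus is at least $|u|^2/(1+\kappa_0^2)$. Therefore $|u^*(wY+H)u|\ge c|w||u|^2$ whenever $|\arg w|\le\phi$.

Since $w+A=(I+\Omega)(wY+H)$, we get $\|(w+A)^{-1}\|\le C/|w|$ in this sector. Since $H=YA$, we also get $\|(I+H)(w+A)^{-1}\|\le C$ on $\gamma_\phi$. Now use
$$e^{-A}=\frac1{2\pi\mathrm i}\int_{\gamma_\phi}e^w(w+A)^{-1}\,\mathrm dw\tag{9}$$
and
$$(w+H)^{-1}-(w+A)^{-1}=(w+A)^{-1}\Omega H(w+H)^{-1}.\tag{10}$$
All of this applies equally to $(sA,sH)$ with $s>0$. By (7), $\|H(I+H)^{-1}\Sigma^{1/2}\|_F^2\le R(H)$. We obtain $\sup_s\|e^{-sA}\|\le C$ and
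$$\|(e^{-A}-e^{-H})\Sigma^{1/2}\|_F\le C\kappa\sqrt{R(H)},\qquad\|e^{-sA}-e^{-sH}\|_F\le C\kappa\|(I+sH)^{-1}\|_F .$$
Squaring the last bound and integrating over $s\in[0,1]$ gives $|\sqrt{R(A)}-\sqrt{R(H)}|\le C\kappa\sqrt{R(H)}$.

On the line $\operatorname{Re}w=1$, (10) gives $\|(w+H)^{-1}\|_F\le(1+\kappa)\|(w+A)^{-1}\|_F$. By Plancherel's theorem and the boundedness of $e^{-sA}$,
$$e^{-2}R(H)\le(1+\kappa)^2\int_0^\infty e^{-2s}\|e^{-sA}\|_F^2\,\mathrm ds\le CR(A).$$
Hence $\sqrt{R(H)}\le(1+C\kappa)\sqrt{R(A)}$.

Finally, $I-B_*=r_{\vartheta_*}(H)-\Omega H(I+\vartheta_*H)^{-1}$. By (5) and the bounds above,
$$\|(I-B_*-e^{-A})\Sigma^{1/2}\|_F\le(\varepsilon_*+C\kappa)\sqrt{R(H)}\le(\varepsilon_*+C'\kappa)\sqrt{R(A)} .\qquad∎$$

### Proof of Theorem 4

**(i)** For $d=1$ we have $\rho(a;a)=1+(1-a-e^{-a})^2/(1-e^{-2a})$, which diverges as $a\to\infty$.

**(ii)** The zero matrix has risk $\sum_j(1-e^{-a_j})/a_j\le2R$. This proves the upper bound.

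For the lower bound, take a tree whose root has $m$ children, each of which has $m$ leaves. Thus $d=1+m(m+1)$. Give weight $1$ to the edges at the root and weight $m$ to the other edges. Let $L$ be the weighted Laplacian and $A=L+\eta I$. By scale invariance we may take $h=m^{3/2}$.

Define a symmetric matrix $K$ by
$$v^\top Kv=\sum_{\text{edges }e}\frac{(\text{sum of }v\text{ over the vertices below }e)^2}{\text{weight of }e}.$$
On vectors with zero sum, this is the quadratic form of the pseudo-inverse $L^+$. The matrix $K$ has $m$ nonzero diagonal blocks, each of trace $m+2$. Hence $\|L^+\|\le m+2$ and $\operatorname{tr}L^+\le m(m+2)$, and so
$$R\le m^{3/2}+m(m+2)/2 .$$

Let $B$ keep the zeros of $A$, and let $j$ be a leaf. The $j$-th row $g$ of $I-hB$ is supported on $j$ and its parent. Let $t$ be the sum of its entries. Let $p_k$ and $q_k$ be the coordinates of $e_j$ and $g$ in an orthonormal eigenbasis of $L$, with eigenvalues $0=l_1<l_2\le\cdots$. Then
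$$\mathbb E(X_h^j-g\cdot X_0)^2=\sum_k\frac{p_k^2+q_k^2-2e^{-h(l_k+\eta)}p_kq_k}{2(l_k+\eta)} .$$
Since $l_2\ge1/(m+2)$, this is at least
$$\frac{e^{-h\eta}(1-t)^2}{2\eta d}+\frac{1-e^{-h/(m+2)}}{2(1+\eta(m+2))}\big(e_j^\top L^+e_j+g^\top L^+g\big).$$
Center $e_j$ and $g$, and keep in $K$ only the root edge above $j$. This shows that the last bracket is at least $(1+t^2)(1-1/m)^2$.

As $\eta\to0$, the first term forces $t\to1$. So the infimum over $g$ has lower limit at least $(1-e^{-h/(m+2)})(1-1/m)^2$. Summing over the $m^2$ leaves, the left side of (ii) is at least
$$\frac{m^2(1-e^{-h/(m+2)})(1-1/m)^2}{m^{3/2}+m(m+2)/2},$$
which tends to $2$ as $m\to\infty$.

**(iii)** The LASSO path contains the zero matrix, which gives the upper bound. For diagonal $A$ the limiting criterion separates over the entries. Its minimizer is diagonal, with entries
$$b_j=\frac{c_ja_j}{1+2\lambda_2a_j},\qquad c_j=(1-\lambda_1a_j^{-\delta})_+\in[0,1].\tag{11}$$
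Note that $c_j$ is nondecreasing in $a_j$.

Take $\lambda_2=0$ and $A=\operatorname{diag}(a,a^2)$ with $a\to\infty$. Then $b_2\ge ab_1$, $2aR\to1$, and
$$2aR(\rho-1)=(1-b_1-e^{-a})^2+a^{-1}(1-b_2-e^{-a^2})^2 .$$
If $b_1\le a^{-1/4}$, the first term is $1-o(1)$. Otherwise $b_2\ge a^{3/4}$ and the second term diverges. Both estimates are uniform in $\lambda_1$ and $\delta$.

**(iv)** By (4) and (5), $\rho(B_*;A)\le1+\varepsilon_*^2$ on $\mathcal S$.

For the lower bound, put $\beta=-\partial_uf(u_*,z_*)>0$ and $w=1/(1+\beta)$. Let $A$ be diagonal, with one entry $z_*$ and all other entries equal to $a$. Let $a\to\infty$, and choose the multiplicity of $a$ so that the share of the first coordinate in $R$ tends to $w$.

Let $b_1$ and $b_2$ be the values (11) at $z_*$ and $a$. Since $c_1\le c_2\le1$, we have $1/b_1-1/b_2\ge1/z_*-1/a$ whenever $b_1>0$. In all cases, therefore,
$$b_2-b_1\ge b_1b_2(1/z_*-1/a).$$

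Choose tunings that come within $o(1)$ of the infimum. Their ratios are bounded, so $(b_1,b_2)$ is bounded and converges along a subsequence to some $(b,u)$. The last inequality gives $b\le uz_*/(u+z_*)$. Along this subsequence,
$$\lim(\rho-1)\ge F(u):=w\,\big(f(u,z_*)_+\big)^2+(1-w)(u-1)^2 .$$
The function $f(\cdot,z_*)$ is convex, so $F$ is convex on $[0,\infty)$. Moreover $F'(u_*)=2\varepsilon_*(1-w-w\beta)=0$. Hence $F(u)\ge F(u_*)=\varepsilon_*^2$. ∎

### Auxiliary results for Theorems 5 and 6

Assume A2 with $h=1$. From now on, constants are absolute. In an eigenbasis of $A$, the coordinates of $(x_i)$ are independent stationary AR(1) sequences.

Let $P_0$ be the projection on $\{a_j\le1\}$. For $k\ge1$, let $P_k$ be the projection on $\{2^{k-1}<a_j\le2^k\}$. Write $d_k=\operatorname{rank}P_k$ and $\Pi=I-P_0$. Subscripts such as $\le k$ denote the corresponding sums. With $N=1+\operatorname{tr}(I+A)^{-1}$, we have
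$$N\le3\bar R\le3T,\qquad\sum_{k\ge0}2^{-k}d_{\le k}\le4N,\qquad\Delta d\le2N .\tag{12}$$

Fix $y\ge1$ and set
$$q=N+y,\qquad\omega=\sqrt{q/T}+q/T,\qquad G=S+I .$$
"With high probability" means outside an event of probability at most $Ce^{-y}$. Bounds indexed by $k$ are applied with $y+k$ in place of $y$, so that they hold simultaneously.

Let $\Phi=e^{-\Delta A}$, $A_\Delta=(I-\Phi)/\Delta$ and $\xi_i=x_i-\Phi x_{i-1}$. Then $\operatorname{Cov}\xi_i\preceq\Delta I$, and
$$D=A_\Delta S-M,\qquad M=\frac1T\sum_{i=1}^n\xi_ix_{i-1}^\top,\qquad\mathbb ED=A_\Delta\Sigma .\tag{13}$$

We use three standard facts.

**(F1)** A centered Gaussian vector $g$ with $\|\operatorname{Cov}g\|\le C$ and $\operatorname{tr}\operatorname{Cov}g\le CN$ satisfies $|g|^2\le Cq$ with high probability.

**(F2)** Let $U$ and $V$ be jointly Gaussian centered matrices with $p$ and $p'$ columns. Suppose that for all unit vectors $u,v$,
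$$\|\operatorname{Cov}(Uu)\|\le\alpha^2,\qquad\|\operatorname{Cov}(Vv)\|\le\beta^2,\qquad\operatorname{tr}\operatorname{Cov}(Vv)\le\tau^2.$$
Then, with probability at least $1-2e^{-y}$,
$$\|U^\top V-\mathbb EU^\top V\|\le C\alpha(\tau\sqrt s+\beta s),\qquad s=p+p'+y .$$
Indeed, $u^\top U^\top Vv$ is a Gaussian quadratic form whose matrix has Frobenius norm at most $\alpha\tau$ and operator norm at most $\alpha\beta$. Apply the Hanson–Wright inequality [16] on $1/4$-nets.

**(F3)** ([1, Theorem 1].) Let $\eta_i$ be conditionally centered Gaussian with variance at most $\Delta$, given the past up to $x_{i-1}$. Let $V_0\succ0$ be a function of $x_0$, and $V_n=V_0+nS$. With probability at least $1-e^{-t}$,
$$\Big|V_n^{-1/2}\sum_{i=1}^n\eta_ix_{i-1}\Big|^2\le\Delta\Big(\log\frac{\det V_n}{\det V_0}+2t\Big).$$

To apply (F2), we bound the covariance matrix of a stationary sequence by the supremum of its spectral density. With $\varphi_j=e^{-\Delta a_j}\ge1/e$, the density of coordinate $j$ at frequency $t$ is at most
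$$\frac{\Delta}{(1-\varphi_j)^2+\varphi_j|1-e^{\mathrm it}|^2}.$$
So the covariance matrices of $(x_i^j)_i$, $(x_i^j-x_{i-1}^j)_i$ and $(x_i^j-x_{i-m}^j)_i$ have norms at most
$$\frac C{\Delta a_j^2},\qquad C\Delta,\qquad\frac C\Delta\min(m\Delta,1/a_j)^2,\tag{14}$$
respectively. We also use $\operatorname{Var}(X_t^j-X_0^j)=(1-e^{-a_jt})/a_j\le\min(t,1/a_j)$.

**Lemma 7.** *With high probability,*
$$|G^{-1/2}x_0|^2+|G^{-1/2}x_n|^2\le Cq,$$
*and, for all $k\ge0$,*
$$\|P_kMG^{-1/2}\|^2\le C\,\frac{q+d_k+k}T .$$

*Proof.* As in [17], we compare $S$ with the covariance accumulated over a short block.

Let $K_0$ be a large absolute constant. If $T\ge2K_0q$, put $m=\lfloor n/(K_0q)\rfloor$. Otherwise put $m=\lfloor1/\Delta\rfloor$. The block length $\ell=m\Delta$ is at least $1$ in the first case and lies in $[\frac12,1]$ in the second. In both cases $1\le m\le n$ and $n/m=T/\ell\le Cq$. Define
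$$\Gamma=\operatorname{diag}(\gamma_j),\qquad\gamma_j=\max\{1,\min(\ell,1/a_j)\}.$$

*Step 1: $\Gamma\preceq CG$.* In the second case $\Gamma=I$ and there is nothing to prove.

In the first case, consider the vectors $\Gamma^{-1/2}P_0(x_i-x_{i-m})$ for $m\le i<n$. On the range of $P_0$ their coordinates have variances in $[\frac12,1]$. By (14), (F2) applies with $\alpha^2=\beta^2=Cm$, $\tau^2=n$ and $s\le Cq$. Since $mq/n\le1/K_0$, their empirical covariance is at least $P_0/4$ when $K_0$ is large. For $u$ in the range of $P_0$, this gives
$$\tfrac14u^\top\Gamma u\le\frac1{n-m}\sum_{i=m}^{n-1}\big(u\cdot(x_i-x_{i-m})\big)^2\le8\,u^\top Su .$$

For $k\ge1$, apply (F2) to the vectors $P_kx_i$, with $\alpha^2=\beta^2=C4^{-k}/\Delta$ and $\tau^2=n2^{-k}$. Since $2^{-k}(2d_k+y+k)\le Cq\le CT$, we get $\|P_kSP_k\|\le C2^{-k}$. As $S\succeq0$, it follows that $\|\Pi S\Pi\|\le\sum_{k\ge1}\|P_kSP_k\|\le C$.

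For arbitrary $u$, write $P_0u=u-\Pi u$. Then $u^\top\Gamma u\le64\,u^\top Su+C|u|^2$.

*Step 2: the endpoints.* Let $x^\circ$ be the mean of $x_0,\dots,x_{m-1}$. By Jensen's inequality, $(x^\circ)^{\otimes2}\preceq(n/m)S$. Hence $|G^{-1/2}x^\circ|^2\le Cq$.

The vector $\Gamma^{-1/2}(x_0-x^\circ)$ has independent Gaussian coordinates with variances at most $\min(1,1/a_j)$. So (F1) and Step 1 give the bound for $x_0$. For $x_n$, use the mean of $x_{n-m},\dots,x_{n-1}$.

*Step 3: a determinant.* Let $\tilde S=n^{-1}\sum_{i<n}(x_i-x_0)^{\otimes2}$. Then
$$\det(I+2\Gamma^{-1}\tilde S)=\det\Big(I+\sum_jg_j^{\otimes2}\Big),\qquad g_j=\sqrt{\tfrac2{n\gamma_j}}\,(x_i^j-x_0^j)_{1\le i<n},$$
and the vectors $g_j$ are independent. For deterministic $V\succ0$,
$$\mathbb E\det(V+g_j^{\otimes2})=\det V\,\big(1+\operatorname{tr}(V^{-1}\operatorname{Cov}g_j)\big)\le\det(V+\operatorname{Cov}g_j).$$
By iteration, the expected determinant is at most $\det(I+\sum_j\operatorname{Cov}g_j)$.

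The indices with $a_j>1/\ell$ contribute total trace at most $4N$ to this sum. There are at most $3N$ other indices. For each of them, (14) gives
$$\operatorname{Cov}g_j\preceq\frac{C\Delta}{n\ell}\big(\min(i,i')\big)_{i,i'}.$$
The $r$-th largest eigenvalue of $(\min(i,i'))_{i,i'<n}$ is at most $Cn^2/r^2$, and $NT/\ell\le Cq^2$. Therefore
$$\log\mathbb E\det(I+2\Gamma^{-1}\tilde S)\le4N+\sum_{r\ge1}\log(1+Cq^2/r^2)\le Cq .$$
By Markov's inequality, $\log\det(I+2\Gamma^{-1}\tilde S)\le Cq$ with high probability.

*Step 4: the martingale.* Put $\Gamma_0=\Gamma+x_0^{\otimes2}/q$. Steps 1 and 2 give $\Gamma_0+S\preceq CG$. Since $S\preceq2\tilde S+2x_0^{\otimes2}$ and $x_0^\top\Gamma_0^{-1}x_0\le q$,
$$\log\det(I+\Gamma_0^{-1}S)\le\log\det(I+2\Gamma^{-1}\tilde S)+\log(1+2q)\le Cq .$$
For a unit vector $u$, apply (F3) with $\eta_i=u\cdot\xi_i$ and $V_0=n\Gamma_0$. This gives
$$T\,|(\Gamma_0+S)^{-1/2}M^\top u|^2\le\log\det(I+\Gamma_0^{-1}S)+2t.$$
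Take $t=d_k\log5+y+k$, and a union bound over a $1/2$-net of the unit sphere in the range of $P_k$. ∎

**Lemma 8.** *Let $D^\circ=D-\mathbb ED$. With high probability, $\|D^\circ G^{-1/2}\|\le C\omega$.*

*Proof.* We use a discrete form of the forward–backward martingale decomposition [11]. Bars denote quantities computed from the reversed sample $(x_{n-i})_i$, which has the same law as $(x_i)_i$. Put
$$Q=\frac1T\sum_{i=1}^n(x_i-x_{i-1})^{\otimes2},\qquad Z=\frac{x_n^{\otimes2}-x_0^{\otimes2}}T .$$
Direct computation gives $D+\bar D=Q$, $D=\bar D^\top-Z$ and $\bar S-S=\Delta Z$. Together with (13), these imply
$$2D^\circ=Q-\mathbb EQ-(I-\Phi)Z-M+\bar M,\qquad D^\circ=(\bar D^\circ)^\top-Z .\tag{15}$$

By (F1), the vectors $(I-\Phi)x_i$ and $\Pi x_i$ have squared norm at most $Cq$ for $i=0,n$. With Lemma 7, this yields
$$\|(I-\Phi)ZG^{-1/2}\|+\|\Pi ZG^{-1/2}\|+\|\Pi Z\Pi\|_F\le Cq/T .\tag{16}$$

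*Slow rows.* Apply (F2) to the increments, with $\alpha^2=\beta^2=C\Delta$ and $\tau^2=T$. Since $\Delta(2d+y)\le Cq$ by (12), we get $\|Q-\mathbb EQ\|\le C\omega$.

Next, $\bar G\preceq G+x_n^{\otimes2}/n\preceq C(1+q/T)G$. So Lemma 7, applied to both samples, bounds $\|P_0MG^{-1/2}\|$ and $\|P_0\bar MG^{-1/2}\|$ by $C\omega$. The first identity in (15) now gives $\|P_0D^\circ G^{-1/2}\|\le C\omega$.

*Fast rows.* For $k\ge1$, apply (F2) with the increments of $P_{\le k}x$ as the rows of $U$ and the vectors $P_kx_{i-1}$ as the rows of $V$. Here $\alpha^2=C\Delta$, $\beta^2=C4^{-k}/\Delta$ and $\tau^2=n2^{-k}$. We obtain
$$\|P_{\le k}D^\circ P_k\|\le C\big(\sqrt{t_k/T}+t_k/T\big),\qquad t_k=2^{-k}(2d_{\le k}+y+k).$$
By (12), $\sum_kt_k\le Cq$. Hence $\sum_{k\ge1}\|P_{\le k}D^\circ P_k\|^2\le C\omega^2$, and the same holds for $\bar D^\circ$.

Split $\Pi D^\circ$ into its two block triangular parts, and apply the second identity in (15) to the strictly lower part:
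$$\Pi D^\circ=\Pi\sum_{k\ge1}P_{\le k}D^\circ P_k+\Big(\sum_{k\ge1}P_{<k}\bar D^\circ P_k\Big)^{\!\top}-\Pi Z+\sum_{k\ge1}P_kZP_{\ge k}.$$
The first two terms have norm at most $C\omega$, because $\|\sum_kB_kP_k\|^2\le\sum_k\|B_kP_k\|^2$ for any matrices $B_k$. The last term has Frobenius norm at most $\|\Pi Z\Pi\|_F$. Since $G\succeq I$, (16) completes the proof. ∎

**Lemma 9.** *Let $J_\lambda=\Sigma(\Sigma+\lambda I)^{-1}$ and*
$$\zeta=\sup\Big\{|\lambda|^2\,\big|(\hat A(\lambda)-A_\Delta J_\lambda)x_n\big|:\ 0<|\lambda|\le1,\ |\arg\lambda|\le3\pi/4\Big\}.$$
*Then $\mathbb E\zeta^2\le C\bar R^2/T$.*

*Proof.* By (13) and the identity $\lambda J_\lambda=(I-J_\lambda)\Sigma$,
$$\hat A(\lambda)-A_\Delta J_\lambda=\big[(I-J_\lambda)D^\circ-J_\lambda M\big](S+\lambda I)^{-1}.$$
For $s\ge0$ and $\lambda$ in the stated range, $|s+\lambda|\ge c(s+|\lambda|)\ge c|\lambda|(s+1)$. Therefore
$$\|I-J_\lambda\|\le C,\qquad\|J_\lambda P_k\|\le\frac{C2^{-k}}{|\lambda|},\qquad\|G^{1/2}(S+\lambda I)^{-1}G^{1/2}\|\le\frac C{|\lambda|}.$$
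By Lemma 7 and (12),
$$|\lambda|^2\|J_\lambda MG^{-1/2}\|^2\le C\sum_k4^{-k}\frac{q+d_k+k}T\le\frac{Cq}T.$$
Together with Lemma 8 and the bound on $G^{-1/2}x_n$, this shows that $\mathbb P(\zeta>C\omega\sqrt q)\le Ce^{-y}$ for every $y\ge1$. Integrating over $y$ gives $\mathbb E\zeta^2\le C(N^2/T+N^3/T^2)$. Now use (12). ∎

### Proof of Theorem 5

Write $J=J_{\lambda_*}$, so that $I-AJ=r_{\vartheta_*}(A)$. Then
$$\hat X-e^{-A}x_n=\big(r_{\vartheta_*}(A)-e^{-A}\big)x_n+(I-A_\Delta A^{-1})AJx_n-\big(\hat A(\lambda_*)-A_\Delta J\big)x_n .$$
By (5), the first term has $L^2$ norm at most $\varepsilon_*\sqrt R$. For the second, $\|I-A_\Delta A^{-1}\|\le\Delta\|A\|/2$, and (8) gives $\mathbb E|AJx_n|^2\le u_*^2R\le4R$. The third term is bounded by Lemma 9. ∎

### Proof of Theorem 6

**(i)** The scalar case of (9) gives
$$\frac1{2\pi\mathrm i}\int_{\gamma_{3\pi/4}}\frac{e^w}{w^2}\Big(s+\frac1{2w}\Big)^{-1}\mathrm dw=2\big(1-e^{-1/(2s)}\big),\qquad s\ge0 .$$
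This proves the equality in (6). It also shows that replacing $\hat A(\lambda)$ by $A_\Delta J_\lambda$ in (6) produces the forecast
$$x_n-A_\Delta A^{-1}(I-e^{-A})x_n.$$
The $L^2$ distance of this forecast from $e^{-A}x_n$ is at most $\frac12\Delta\|A\|\sqrt R$. The replacement changes (6) by at most $C\zeta\int_{\gamma_{3\pi/4}}|e^w||\mathrm dw|\le C\zeta$. Lemma 9 concludes.

**(ii)** We use the integration by parts behind the van Trees inequality [8], in directions that depend on the data.

*The prior.* Let $\nu=10d$ and $p=(\nu-d-1)/2\ge4$. On the symmetric matrices with $I\prec A\prec2I$, take the density proportional to $\det(A-I)^p\det(2I-A)^p$. This is a shifted matrix beta law.

Both $(A-I)^{-1}$ and $(2I-A)^{-1}$ have the eigenvalue distribution of $I+W_1^{-1}W_2$, where $W_1,W_2$ are independent standard Wishart matrices with $\nu$ degrees of freedom [14]. We have $\operatorname{tr}[(W_1^{-1}W_2)^2]\le\operatorname{tr}(W_1^{-2}W_2^2)$, and
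$$\mathbb EW_2^2=\nu(\nu+d+1)I,\qquad\mathbb EW_1^{-2}=\frac{(\nu-1)\,I}{(\nu-d)(\nu-d-1)(\nu-d-3)} .$$
Consequently $\mathbb E\operatorname{tr}V^2\le Cd$ for each $V$ in $\mathcal V=\{(A-I)^{-1},(2I-A)^{-1},A^{-1}\}$.

*The inequality.* Let $x=X_T$ and $S_c=T^{-1}\int_0^TX_t^{\otimes2}\,\mathrm dt$. By Girsanov's theorem, the posterior density $\pi$ is the prior density multiplied by
$$(\det A)^{1/2}\exp\{-\tfrac T2\operatorname{tr}(AS_cA)\}$$
and by the exponential of an affine function of $A$. It is of class $C^2$ and has compact support.

Let $\partial_i$ be the derivative with respect to $A$ in the direction $K_i=e_ix^\top+xe_i^\top$, and let $g=e^{-A}x$. For fixed data, integration by parts gives
$$\int(\hat X-g)_i\,\partial_i\pi=\int(\partial_ig_i)\,\pi,\qquad\int(\partial_i\log\pi)^2\,\pi=-\int(\partial_i^2\log\pi)\,\pi.$$
Under the joint law of $A$ and the data, the Cauchy–Schwarz inequality yields
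$$\Big(\mathbb E\sum_i\partial_ig_i\Big)^2\le\mathbb E|\hat X-g|^2\cdot\mathbb E\Big[-\sum_i\partial_i^2\log\pi\Big].\tag{17}$$

*The left side.* By Duhamel's formula,
$$-\sum_i\partial_ig_i=\int_0^1\operatorname{tr}(e^{-sA})\,x^\top e^{-(1-s)A}x\,\mathrm ds+x^\top e^{-A}x\ \ge\ e^{-2}d\,|x|^2 .$$
Since $\mathbb E|x|^2\ge d/4$, the left side of (17) is at least $cd^4$.

*The right side.* We have
$$\sum_iK_i^2=(d+2)x^{\otimes2}+|x|^2I,\qquad\sum_i\operatorname{tr}[(VK_i)^2]=2|Vx|^2+2(\operatorname{tr}V)\,x^\top Vx.$$
Hence
$$-\sum_i\partial_i^2\log\pi\le T\big\{(d+2)\,x^\top S_cx+|x|^2\operatorname{tr}S_c\big\}+2p\sum_{V\in\mathcal V}\big\{|Vx|^2+(\operatorname{tr}V)\,x^\top Vx\big\}.$$

Given $A$, Isserlis' formula shows that $\mathbb E(X_T\cdot X_t)^2\le d+d^2e^{-2(T-t)}$. Thus $\mathbb E\,x^\top S_cx\le d+d^2/T\le2d$. Also $\mathbb E|x|^2\operatorname{tr}S_c\le\mathbb E|x|^4\le d^2$.

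Since $\Sigma\preceq I$, each of the last three braces has expectation at most $(d+1)\,\mathbb E\operatorname{tr}V^2\le Cd^2$. The last factor in (17) is therefore at most $C(Td^2+d^3)\le CTd^2$.

We conclude that $\mathbb E|\hat X-g|^2\ge cd^2/T$ on average over the prior. Since $\bar R\le d$ on its support, the claim follows. ∎
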